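# The Rank of Higher-Order Segmentations of Nondegenerate Exponential Polynomials, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmentation reshapes a long vector into a tensor, which is then modeled as a sum of rank-1 terms. For exponential polynomials and periodic signals, every matrix segmentation has bounded rank. We ask how many terms are needed when the segmentation has high order and small dimensions. For exponential polynomials we determine this number up to an additive constant that depends only on the order of the signal. We assume that the poles do not alias and, for real decompositions, that no nonreal pole has an argument that is a rational multiple of $\pi$. In particular, a polynomial of degree $d$, reshaped into an $N$th-order $(q\times\cdots\times q)$ tensor, has rank $(d-\lfloor d/q\rfloor)N+\mathcal O(d^2\log(d+1))$. For $q=2$ and $N\ge5$, every cubic has complex rank exactly $2N-4$. The lower bounds exploit the fact that different modes sample the signal with different strides. We also show that, for an integer period, the growth of the real rank depends on the arithmetic of the period.**

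***Index Terms*—Segmentation, tensor rank, canonical polyadic decomposition, exponential polynomial, Padé approximation**

## I. Introduction

Boussé, Debals, and De Lathauwer identify large convolutive systems by reshaping each coefficient vector into an $(I_1\times\cdots\times I_N)$ tensor and modeling it with $P$ rank-1 terms [1], see also [2]. These models form the petals of their flower decomposition. A petal has $P(\sum_n I_n-N+1)$ parameters, which suggests using many small modes.

The model is supported in [1] by two facts about matrices: exponential polynomials and periodic signals have bounded rank under every matrix segmentation. The same facts bound the ranks of quantized tensor trains [3], [4]. They do not bound $P$. For instance, the ramp $f(\xi)=\xi$ has rank two as a matrix and rank $N$ as an $N$th-order tensor. It is therefore natural to ask what each additional mode costs, as a function of its dimension and of the poles of the signal.

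The answer is known in some extreme cases. Representations with $N$ terms of the ramp and of a real sinusoid appear in [5], and the ranks of the $W$ and Dicke tensors were found in [6]. If the poles do not alias and every $I_n$ is at least the order of the signal, the segmentation is equivalent to iterated multiplication in an algebra. The rank of that tensor is known, see [7], [8], [9], and [10, Proposition 3.5]. An exact formula for complex Hankel tensors, due to Holden, is reported in [9, Proposition 4.3]. A segmentation with small modes is in general neither a Hankel tensor nor a full multiplication tensor.

The strongest earlier lower bound that we know for small modes is the partition bound of [9, Proposition 5.2]. For a polynomial of degree $d$ and $I_n=2$, it gives at most $\min(2^k,d+1)-1$ terms for each group of $k$ modes. Hence it cannot exceed $dN/\log_2(d+1)$, however the modes are grouped. Iterated multiplication gives the upper bound $d(N-1)+1$. We show that the true growth is $\lceil d/2\rceil N$.

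More generally, we prove that every mode contributes an explicit number of terms, up to a total error that is independent of the segmentation. This holds over $\mathbb R$ and $\mathbb C$ under the nondegeneracy conditions of Subsection I-B. The upper bound combines evaluation and interpolation [11] with simultaneous Padé approximation, which goes back to Hermite [12]. The lower bound uses pivoting in the spirit of the substitution method [13] and, like [9], follows the growth of products of subspaces. The new point is that one set of pivots serves all remaining modes, while only boundedly many strides can be exceptional for it.

We state the main result in Section II and prove it in Sections III and IV. Section V gives explicit results for polynomials and periodic signals and discusses the choice of the dimensions.

### A. Notation and definitions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The outer product is written $\otimes$ and the entrywise product $*$. The rank $r_{\mathbb K}(\mathcal G)$ is the least $P$ for which
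$$
\mathcal G=\sum_{p=1}^P\mathbf u_p^{(1)}\otimes\cdots\otimes\mathbf u_p^{(N)} \tag{1}
$$
with nonzero vectors $\mathbf u_p^{(n)}\in\mathbb K^{I_n}$. These vectors are the columns of the factor matrices $\mathbf U^{(n)}$. For subspaces $B$ and $V$ of an algebra, $BV$ is the span of all products $bv$. For an element $t$ we write $\Pi_m(t)=\operatorname{span}\{1,t,\ldots,t^m\}$, with $\Pi_{-1}(t)=0$.

**Definition 1.** Let $I_1,\ldots,I_N\ge2$. The *stride* of mode $n$ is $a_n=I_1\cdots I_{n-1}$, with $a_1=1$. The *segmentation* of a signal $f$ is the tensor $\mathcal G$ with entries
$$
g_{i_1\cdots i_N}=f(i_1a_1+\cdots+i_Na_N),\qquad 0\le i_n<I_n .
$$

### B. Exponential polynomials

We consider $\mathbb K$-valued signals on the integers of the form
$$
f(\xi)=\sum_{\lambda\in\Lambda}f_\lambda(\xi)\lambda^\xi .
$$
Here $\Lambda$ is a finite nonempty set of nonzero complex *poles*, and $f_\lambda$ is a nonzero polynomial of degree $\nu_\lambda-1$. The minimal recurrence of $f$ has characteristic polynomial $\chi(x)=\prod_\lambda(x-\lambda)^{\nu_\lambda}\in\mathbb K[x]$. Its degree $D$ is the *order* of $f$.

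Write $\chi$ as a product of $J$ powers of distinct irreducible polynomials over $\mathbb K$, and let $D_1,\ldots,D_J$ be the degrees of these powers. A pole in $\mathbb K$ gives $D_j=\nu_\lambda$. If $\mathbb K=\mathbb R$, a conjugate pair gives $D_j=2\nu_\lambda$.

**Definition 2.** The signal is *nondegenerate* for a given segmentation and field if:

- (A1) the numbers $\lambda^{a_N}$, $\lambda\in\Lambda$, are distinct;
- (A2) in the case $\mathbb K=\mathbb R$, there is no nonreal pole $\lambda$ for which $\lambda/\bar\lambda$ is a root of unity.

Both conditions hold for every segmentation if no ratio of distinct poles is a root of unity. In particular, they hold for polynomials.

## II. Rank of a Segmented Signal

In Subsection II-A we state the rank formula. In Subsection II-B we describe the algebraic model that is used in all proofs.

### A. Main result

For an integer $q\ge2$, define
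$$
s(q)=\sum_{j=1}^J\left\lceil\frac{D_j}{q}\right\rceil,\qquad c(q)=D-s(q).
$$

**Theorem 1.** For every $D$ there is a constant $C(D)$ with the following property. If $\mathcal G$ is an $(I_1\times\cdots\times I_N)$ segmentation of a nondegenerate exponential polynomial of order $D$, then
$$
\sum_{n=1}^Nc(I_n)-C(D)\;\le\; r_{\mathbb K}(\mathcal G)\;\le\;\sum_{n=1}^Nc(I_n)+J .
$$
The upper bound requires only (A1).

Thus a mode of dimension $q$ costs $c(q)$ terms. A simple pole in $\mathbb K$ contributes nothing to this cost, a real sinusoid contributes one when $\mathbb K=\mathbb R$, and a polynomial of degree $d$ contributes $d-\lfloor d/q\rfloor$.

The strides are essential. If all $a_n$ were replaced by one, as in Hankelization, Lemma 1 below would bound the rank by $1+\sum_n(I_n-1)$, regardless of $D$.

### B. Segmentation as multiplication

Let $A=\mathbb K[x]/(\chi)$. Since $f$ satisfies the recurrence $\chi$, there is a linear functional $\ell$ on $A$ with $\ell(x^\xi)=f(\xi)$ for all $\xi\ge0$. Since the recurrence is minimal,
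$$
\ell(vA)=0\quad\text{implies}\quad v=0. \tag{2}
$$
Put $y_n=x^{a_n}$ and $V_n=\Pi_{I_n-1}(y_n)$. Then
$$
g_{i_1\cdots i_N}=\ell\big(y_1^{i_1}\cdots y_N^{i_N}\big). \tag{3}
$$

We identify the complexification of $A$ with
$$
A_{\mathbb C}=\bigoplus_{\lambda\in\Lambda}\mathbb C[\varepsilon]/(\varepsilon^{\nu_\lambda}),\qquad x=\big(\lambda\exp(\varepsilon)\big)_\lambda . \tag{4}
$$
If $\mathbb K=\mathbb R$, then $A$ consists of the elements whose components at $\lambda$ and $\bar\lambda$ are conjugate. In these coordinates $y_n=(\lambda^{a_n}\exp(a_n\varepsilon))_\lambda$.

As $a_n$ divides $a_N$, condition (A1) makes the numbers $\lambda^{a_n}$ distinct. The minimal polynomial of $y_n$ then has degree $D$, so every $y_n$ generates $A$.

## III. Construction of Short Decompositions

We first recall how interpolation produces rank-1 terms. We then reduce the degrees by giving the elements of each $V_n$ a common denominator.

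**Lemma 1.** Suppose there are $t\in A$ and units $u_1,\ldots,u_N\in A$ such that $u_nV_n\subseteq\Pi_{m_n}(t)$ for all $n$. Then $r_{\mathbb K}(\mathcal G)\le1+\sum_nm_n$.

*Proof.* Write $u_ny_n^i=h_{n,i}(t)$ with $\deg h_{n,i}\le m_n$, and let $m=\sum_nm_n$. On polynomials of degree at most $m$, the functional $h\mapsto\ell(h(t)/(u_1\cdots u_N))$ has the form $\sum_{k=0}^m\gamma_kh(k)$ by Lagrange interpolation. From (3) we obtain
$$
g_{i_1\cdots i_N}=\sum_{k=0}^m\gamma_k\prod_{n=1}^Nh_{n,i_n}(k). \qquad\square
$$

**Lemma 2.** Assume (A1) and $J=1$. Then the hypothesis of Lemma 1 holds with $m_n=D-\lceil D/I_n\rceil$.

*Proof.* Put $s_n=\lceil D/I_n\rceil$. As $J=1$, the nonunits of $A$ form an ideal $\mathfrak m$. Its annihilator $\mathfrak s=\{v:v\mathfrak m=0\}$ is a nonzero ideal.

Let $t$ generate $A$. Pair $u$ and $v$ by taking the coefficient of $t^{D-1}$ in $uv$, with respect to the basis $1,t,\ldots,t^{D-1}$. This pairing is nondegenerate, and
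$$
\Pi_{m_n}(t)^\perp=\Pi_{s_n-2}(t),\qquad \mathfrak m^\perp=\mathfrak s .
$$
Therefore $uV_n\subseteq\Pi_{m_n}(t)$ if and only if $u$ is orthogonal to $V_n\Pi_{s_n-2}(t)$. A unit with this property exists if and only if
$$
\mathfrak s\not\subseteq V_n\Pi_{s_n-2}(t). \tag{5}
$$

We show that (5) holds for generic $t$. Express a nonzero element of $\mathfrak s$ as a polynomial of degree less than $D$ in the generator $y_n$. Multiplying by a power of $y_n$ gives $v_n\in\mathfrak s$ of degree exactly $D-1$. Consider the condition that $v_n$ and the products
$$
y_n^it^k,\qquad 0\le i<I_n,\quad 0\le k\le s_n-2,
$$
are linearly independent. This condition is Zariski open in $t\in A$ and implies (5). It holds for $t=y_n^{I_n}$, since the products are then the first $I_n(s_n-1)\le D-1$ powers of $y_n$.

Generating $A$ is also a nonempty Zariski open condition. As $\mathbb K$ is infinite, some $t$ satisfies all $N+1$ conditions. $\square$

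Split $f$ into its $J$ components of orders $D_1,\ldots,D_J$ and apply Lemmas 1 and 2 to each. This proves the upper bound in Theorem 1.

## IV. Lower Bound

We follow the rank of the Khatri–Rao product of the factor matrices as modes are added one at a time. Subsection IV-A bounds each increment in terms of a product of subspaces of $A$. Subsection IV-B shows that this product equals $A$ for all but boundedly many strides.

### A. Growth of Khatri–Rao products

Fix a decomposition (1), and let $\mathbf r_{n,i}\in\mathbb K^P$ be row $i$ of $\mathbf U^{(n)}$. For a nonempty set $\Gamma$ of modes, let $W_\Gamma\subseteq\mathbb K^P$ be the span of the products $*_{n\in\Gamma}\,\mathbf r_{n,i_n}$. This is the row space of the Khatri–Rao product of the corresponding factor matrices. Put $V_\Gamma=\prod_{n\in\Gamma}V_n$, and write $\Gamma^c$ for the complementary set of modes.

If $V_{\Gamma^c}=A$, there is a linear surjection
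$$
\pi_\Gamma:W_\Gamma\to V_\Gamma,\qquad *_{n\in\Gamma}\,\mathbf r_{n,i_n}\mapsto\prod_{n\in\Gamma}y_n^{i_n}.
$$
To see that it is well defined, suppose that a linear combination of the row products vanishes. By (1) and (3), the same combination $v$ of the monomials satisfies $\ell(vV_{\Gamma^c})=0$. Hence $v=0$ by (2).

**Lemma 3.** Let $V_\Gamma=V_{\Gamma^c}=A$. There is a finite family $b_1,\ldots,b_\rho$ spanning $A$ with the following property. If $n\notin\Gamma$ satisfies $V_{(\Gamma\cup\{n\})^c}=A$, and $B$ is spanned by $s$ members of the family, then
$$
\dim W_{\Gamma\cup\{n\}}-\dim W_\Gamma\;\ge\;\dim(BV_n)-s. \tag{6}
$$
The family does not depend on $n$.

*Proof.* Choose a basis $\mathbf w_1,\ldots,\mathbf w_\rho$ of $W_\Gamma$ in reduced echelon form, with pivot positions $p_1,\ldots,p_\rho$. The elements $b_j=\pi_\Gamma(\mathbf w_j)$ span $A$.

For $\mathbf h\in\mathbb K^{I_n}$, consider the vector
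$$
\mathbf w_j*\sum_ih_i\mathbf r_{n,i}\in W_{\Gamma\cup\{n\}} . \tag{7}
$$
Its image under $\pi_{\Gamma\cup\{n\}}$ is $b_j\sum_ih_iy_n^i$. Its entry at $p_j$ is $\mathbf h^{\mathrm T}\mathbf u^{(n)}_{p_j}$, and it vanishes at the other pivots. Since $\mathbf u^{(n)}_{p_j}\ne\mathbf 0$, restriction to the pivots maps $W_{\Gamma\cup\{n\}}$ onto $\mathbb K^\rho$. The dimension of its kernel $W'$ is therefore the left-hand side of (6).

The vector (7) lies in $W'$ whenever $\mathbf h$ lies in the hyperplane $\mathbf h^{\mathrm T}\mathbf u^{(n)}_{p_j}=0$. Thus each space $b_jV_n$ has dimension at most one modulo $\pi_{\Gamma\cup\{n\}}(W')$. It follows that $\dim(BV_n)\le\dim W'+s$. $\square$

Because the family is fixed before $n$, we may choose the next mode to suit the family.

**Lemma 4.** Assume (A1). Let $L$ and $\Delta$ be positive integers with $(\min_nI_n)^L\ge D$. Suppose that, for every finite family spanning $A$, there are subspaces $B_n$, each spanned by $s(I_n)$ members, such that
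$$
\sum_{n=1}^N\operatorname{codim}(B_nV_n)\le\Delta .
$$
Then
$$
r_{\mathbb K}(\mathcal G)\ge\sum_{n>2L}c(I_n)-\Delta(1+\ln\Delta).
$$

*Proof.* We may assume $N>2L$. The product $V_n\cdots V_{n+L-1}$ contains the first $D$ powers of $y_n$, so it equals $A$.

Start with $\Gamma=\{1,\ldots,L\}$. Keep the modes $L+1,\ldots,2L$ outside $\Gamma$, and add the other modes one at a time. Since $1\in V_n$ for all $n$, Lemma 3 applies at every step.

When $k$ modes remain to be added, one of them has $\operatorname{codim}(B_nV_n)\le\lfloor\Delta/k\rfloor$ for the current family. Adding it increases $\dim W_\Gamma$ by at least $c(I_n)-\lfloor\Delta/k\rfloor$. The result follows from $\sum_k\lfloor\Delta/k\rfloor\le\Delta(1+\ln\Delta)$ and $\dim W_\Gamma\le P$. $\square$

### B. Exceptional strides

We use two known facts. The first underlies Hermite's approximations of the exponential function [12].

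**Property 1.** If the nonnegative integers $n_i$ satisfy $n_0+\cdots+n_{q-1}\ge\nu$, then the elements $\varepsilon^k\exp(i\varepsilon)$ with $0\le i<q$ and $0\le k<n_i$ span $\mathbb C[\varepsilon]/(\varepsilon^\nu)$.

Indeed, these functions span the solutions of a monic linear differential equation of order $\sum_in_i$, whose initial values are arbitrary.

**Property 2** (Schmidt [14]). The set of integer zeros of a nonzero complex exponential polynomial is a union of single integers and infinite arithmetic progressions. Their total number can be bounded in terms of the order alone.

**Lemma 5.** Assume (A2), and let $q\ge2$. Every finite family spanning $A$ has $s(q)$ members whose span $B$ satisfies
$$
B\,\Pi_{q-1}(x^a)=A \tag{8}
$$
for all but at most $Z(D,q)$ positive integers $a$. The bound $Z(D,q)$ depends only on $D$ and $q$.

*Proof.* We work in (4), with complex spans. For real $a$ and a tuple $\mu=(\mu_\lambda)$ of nonzero numbers, put
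$$
y(a,\mu)=(\mu_\lambda\exp(a\varepsilon))_\lambda,\qquad V(a,\mu)=\Pi_{q-1}(y(a,\mu)).
$$
Then $x^a$ corresponds to $\mu_\lambda=\lambda^a$.

We also fix a homomorphism $w$ from the multiplicative group generated by $\Lambda$ to $\mathbb Z$. If $\mathbb K=\mathbb C$, take $w=0$. If $\mathbb K=\mathbb R$, the ratios $\lambda/\bar\lambda$ of the nonreal poles have infinite order by (A2), so some homomorphism $w_0$ to $\mathbb Z$ is nonzero on all of them. Take $w(\gamma)=w_0(\gamma/\bar\gamma)$. Then $w(\bar\lambda)=-w(\lambda)\ne0$ for every nonreal pole.

*Step 1: choice of $B$.* Define
$$
\theta_\lambda=\begin{cases}\lceil\nu_\lambda/q\rceil,&\lambda\in\mathbb K,\\[2pt] \tfrac12\lceil2\nu_\lambda/q\rceil,&\lambda\notin\mathbb K.\end{cases}
$$
Then $\sum_\lambda\theta_\lambda=s(q)$ and $\nu_\lambda/q\le\theta_\lambda\le\nu_\lambda$. Give the monomial $\varepsilon^k$ in component $\lambda$ the weight $k+\frac12-\theta_\lambda$. Split $A_{\mathbb C}=A_<\oplus A_0\oplus A_>$ according to the sign of the weight.

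The space $A_<$ is spanned by the monomials with $k<\lfloor\theta_\lambda\rfloor$. The space $A_0$ has one monomial, $\varepsilon^{\lfloor\theta_\lambda\rfloor}$, for each pole with $\theta_\lambda\notin\mathbb Z$. Such poles occur only for $\mathbb K=\mathbb R$. We divide them into two conjugate sets $\Lambda_+$ and $\Lambda_-$ according to the sign of $w$.

First select members of the family whose projections form a basis of $A_<$. Subtract combinations of these from the other members so as to remove their components in $A_<$. For $\mathbb K=\mathbb R$ the coefficients are real, because the splitting is stable under conjugation.

The remainders span $A_0\oplus A_>$. We can therefore select $|\Lambda_+|$ of them whose $\Lambda_+$-coordinates in $A_0$ are the columns of an invertible matrix $\mathbf F$. Their $\Lambda_-$-coordinates form $\bar{\mathbf F}$. In total we have selected $\sum_\lambda\lfloor\theta_\lambda\rfloor+|\Lambda_+|=s(q)$ members. Let $B$ be their span, and define
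$$
B_\infty=A_<\oplus\{(\mathbf F\boldsymbol\eta,\bar{\mathbf F}\boldsymbol\eta):\boldsymbol\eta\in\mathbb C^{|\Lambda_+|}\}\subseteq A_<\oplus A_0 .
$$

*Step 2: if $B_\infty V(1,\mu)=A_{\mathbb C}$, then $BV(a,\mu)=A_{\mathbb C}$ for all large $a$.* Let $\sigma_a$ multiply each monomial of weight $\omega$ by $a^{-\omega}$. On each component, this is the substitution $\varepsilon\mapsto\varepsilon/a$ followed by multiplication with a scalar. Hence
$$
\sigma_a\big(BV(a,\mu)\big)=\sigma_a(B)\,V(1,\mu).
$$
The space $B$ has a basis consisting of the selected remainders and, for each monomial of $A_<$, that monomial plus terms of nonnegative weight. After applying $\sigma_a$ and rescaling, this basis converges to a basis of $B_\infty$ as $a\to\infty$. The claim follows because spanning is an open condition.

*Step 3: if $\mu_\lambda=\kappa_\lambda z^{w(\lambda)}$ with fixed $\kappa_\lambda\neq0$, then $B_\infty V(1,\mu)=A_{\mathbb C}$ for all large real $z$.* We have $A_<V(1,\mu)=\bigoplus_\lambda E_\lambda$, where
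$$
E_\lambda=\operatorname{span}\{\varepsilon^k\exp(i\varepsilon):0\le k<\lfloor\theta_\lambda\rfloor,\ 0\le i<q\}.
$$
If $\theta_\lambda$ is an integer, $E_\lambda$ is the whole component by Property 1. This settles the case in which $\Lambda_+$ is empty.

For $\lambda\in\Lambda_\pm$ we have $q\lfloor\theta_\lambda\rfloor+\lfloor q/2\rfloor=\lfloor q\theta_\lambda\rfloor\ge\nu_\lambda$. By Property 1, the component is spanned by $E_\lambda$ together with any $\lfloor q/2\rfloor$ of the elements
$$
v_{\lambda,i}=\varepsilon^{\lfloor\theta_\lambda\rfloor}\exp(i\varepsilon),\qquad 0\le i<q .
$$

Let $\alpha$ be a functional that vanishes on $B_\infty V(1,\mu)$. Put $h=(q-1)/2$ and $\beta_{\lambda,i}=z^{hw(\lambda)}\alpha(v_{\lambda,i})$. Let $\beta_\pm$ be the maximum of $|\beta_{\lambda,i}|$ over all $\lambda\in\Lambda_\pm$ and all $i$. There are $\lfloor q/2\rfloor$ indices $i>h$ and equally many indices $i<h$. By the spanning property, restricting either maximum to one of these two sets of indices changes it by at most a constant factor. Here and below, constants are independent of $z$ and $\alpha$.

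For each $i$, vanishing of $\alpha$ on $B_\infty\, y(1,\mu)^i$ gives
$$
\mathbf F^{\mathrm T}\big(\kappa_\lambda^iz^{(i-h)w(\lambda)}\beta_{\lambda,i}\big)_{\lambda\in\Lambda_+}
+\bar{\mathbf F}^{\mathrm T}\big(\kappa_\lambda^iz^{(i-h)w(\lambda)}\beta_{\lambda,i}\big)_{\lambda\in\Lambda_-}=\mathbf 0 .
$$
Since $\mathbf F$ is invertible, the two vectors in parentheses have comparable norms.

Let $z\ge1$. For $i>h$, the powers of $z$ are at least $z^{1/2}$ in the first vector and at most $z^{-1/2}$ in the second. Hence $z\beta_+\le C\beta_-$ for a constant $C$. The indices $i<h$ give $z\beta_-\le C\beta_+$ in the same way. For $z>C$ we conclude that $\beta_+=\beta_-=0$, so $\alpha=0$.

*Step 4: counting the exceptions.* Let $\boldsymbol\Phi(a,\mu)$ have as columns the coordinate vectors of $b\,y(a,\mu)^i$, for the selected members $b$ and $0\le i<q$. Its entries are polynomials in $a$ and $\mu$. The integers for which (8) fails are the zeros of $\det(\boldsymbol\Phi\boldsymbol\Phi^{\mathrm H})$, evaluated at $\mu_\lambda=\lambda^a$. This is an exponential polynomial in $a$ whose order is bounded in terms of $D$ and $q$. By Property 2, it suffices to show that it does not vanish on a progression $a_0,a_0+Q,a_0+2Q,\ldots$ with $Q\ge1$.

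Suppose it does. Write a $(D\times D)$ minor of $\boldsymbol\Phi$ as $\sum_{\mathbf k}h_{\mathbf k}(a)\mu^{\mathbf k}$, and put $\gamma_{\mathbf k}=\prod_\lambda\lambda^{k_\lambda}$. Then $\sum_{\mathbf k}h_{\mathbf k}(a)\gamma_{\mathbf k}^a$ vanishes on the progression.

Group the indices $\mathbf k$ by the value of $\gamma_{\mathbf k}^Q$. Distinct exponentials are linearly independent over the polynomials, so the sum of $h_{\mathbf k}(a)\gamma_{\mathbf k}^{a_0}$ over each group is the zero polynomial. Moreover, $w(\gamma_{\mathbf k})$ is constant on each group. Every minor therefore vanishes at $\mu_\lambda=\lambda^{a_0}z^{w(\lambda)}$, for all $a$ and all $z>0$. This contradicts Steps 2 and 3. $\square$

### C. Proof of Theorem 1

The upper bound was proved in Section III. The lower bound is trivial for $D=1$, so let $D\ge2$ and fix a spanning family. For each $2\le q\le D$, choose one subspace as in Lemma 5. Let $B_n$ be the subspace for $q=\min(I_n,D)$, and note that $s(q)=s(I_n)$.

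The strides are distinct. Hence at most $\sum_{q=2}^DZ(D,q)$ modes have $B_nV_n\ne A$. Lemma 4 applies with $L=\lceil\log_2D\rceil$ and $\Delta=1+D\sum_{q=2}^DZ(D,q)$. We may take $C(D)=2LD+\Delta(1+\ln\Delta)$. $\square$

## V. Polynomials and Periodic Signals

The constant obtained from Property 2 is very large. For polynomials and periodic signals we can count roots of a determinant instead. We use the elementary fact that the corank of a square polynomial matrix at a point is at most the order of vanishing of its determinant there.

### A. Polynomials

**Theorem 2.** Let $\mathcal G$ be the $N$th-order $(q\times\cdots\times q)$ segmentation of a polynomial of degree $d\ge1$ with coefficients in $\mathbb K$. Put $c=d-\lfloor d/q\rfloor$, $L=\lceil\log_q(d+1)\rceil$, and $\Delta=d(d+1)/2$. Then
$$
c\,(N-2L)-\Delta(1+\ln\Delta)\le r_{\mathbb K}(\mathcal G)\le cN+1 .
$$

*Proof.* We have $\Lambda=\{1\}$, $D=d+1$, and $c(q)=c$. Theorem 1 gives the upper bound.

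By Steps 2 and 3 in the proof of Lemma 5, some $(D\times D)$ minor of $\boldsymbol\Phi(a,1)$ is a nonzero polynomial in $a$. The row belonging to $\varepsilon^k$ has entries of degree at most $k$, so the minor has degree at most $\Delta$. The codimensions at the distinct strides therefore sum to at most $\Delta$. Apply Lemma 4. $\square$

For binary segmentation, cubics are the first case in which the growth exceeds the earlier lower bound. Here the additive constant can be determined too. The construction evaluates on an elliptic curve, a device known from algorithms for multiplication in finite fields [11].

**Theorem 3.** Let $N\ge5$ and $I_n=2$ for all $n$. The segmentation of any polynomial of degree three has $r_{\mathbb C}(\mathcal G)=2N-4$.

*Proof.* We have $A=\mathbb C[\varepsilon]/(\varepsilon^4)$. For $t=\varepsilon+\beta\varepsilon^2+\gamma\varepsilon^3$ and $y=\exp(a\varepsilon)$, direct expansion in the monomial basis gives
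$$
\det[\,1,\ t,\ y,\ ty\,]=a^2\big(a^2/12+\gamma-\beta^2\big). \tag{9}
$$

*Lower bound.* For $t=(\exp(a'\varepsilon)-1)/a'$ we have $\gamma-\beta^2=-a'^2/12$. By (9), $V_nV_{n'}=A$ for any two distinct modes.

Every spanning family has two members that form a basis modulo $\varepsilon^2$. Their span $B$ is a unit times $\operatorname{span}\{1,t\}$ for some $t$ as above. By (9), $BV_n=A$ for all but at most one $n$.

Start with a set $\Gamma$ of two modes, so that $\dim W_\Gamma\ge4$. As long as at least three modes lie outside $\Gamma$, Lemma 3 allows us to add one and gain two dimensions. Hence $P\ge4+2(N-4)$.

*Upper bound.* Take an elliptic curve, written as a quotient of $\mathbb C$ with coordinate $\varepsilon$, origin $o$, and Weierstrass function $\wp$. The Schwarzian derivative of $\wp$ is an elliptic function with poles exactly at the four ramification points of $\wp$. It therefore takes the value $-a_n^2/2$ at some other point $\zeta_n$. This value is the Schwarzian derivative of $\exp(a_n\varepsilon)$. Hence a Möbius transform $\varphi_n$ of $\wp(\varepsilon+\zeta_n)$ satisfies
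$$
\varphi_n=\exp(a_n\varepsilon)+\mathcal O(\varepsilon^4).
$$
The sum $\mathfrak D$ of the polar divisors of the $\varphi_n$ has degree $2N$ and avoids $o$.

By (2), we can write $\ell(v)=\operatorname{Res}_o(vh\,d\varepsilon)$, where $h$ is a Laurent polynomial with a pole of order exactly four. Let $R_k$ be the space of elliptic functions with poles bounded by $\mathfrak D$ that vanish to order at least $k$ at $o$. Riemann–Roch gives $\dim R_4=2N-4$ and $\dim R_8=2N-8$. Thus some $\psi_0\in R_4$ equals $1/h+\mathcal O(\varepsilon^8)$.

Since $2N-8\ge2$, the linear system $|\mathfrak D-8o|$ has no base points. The subsystem of $|\mathfrak D-4o|$ spanned by $\psi_0$ and $R_8$ then has none either. By Bertini's theorem, a generic $\psi\in\psi_0+R_8$ has polar divisor $\mathfrak D$ and, apart from $o$, exactly $2N-4$ zeros $\tau_p$, all simple.

Apply the residue theorem to $\psi^{-1}\prod_n\varphi_n^{i_n}$ with $i_n\in\{0,1\}$. As $1/\psi=h+\mathcal O(1)$ at $o$, we obtain
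$$
g_{i_1\cdots i_N}=-\sum_{p=1}^{2N-4}\frac1{\psi'(\tau_p)}\prod_{n=1}^N\varphi_n(\tau_p)^{i_n}. \qquad\square
$$

### B. Periodic signals

Consider a real signal with period $T$ and $H\geq1$ harmonics,
$$
f(\xi)=\sum_{j=1}^H\alpha_j\cos(2\pi j\xi/T+\phi_j),\qquad\alpha_j\ne0 . \tag{10}
$$
Adding a constant changes the rank by at most one. Every segmentation of (10) has complex rank at most $2H$, and every matrix segmentation has real rank at most $2H$. The following result is a real higher-order counterpart of [1, Theorem 2 and Corollary 1].

**Theorem 4.** Let $\mathcal G$ be the segmentation of (10) with $I_n=2$ for all $n$, and let $L=\lceil\log_2(2H)\rceil$.

1. If $T$ is irrational, then
$$
H(N-2L)-H^2(1+2\ln H)\le r_{\mathbb R}(\mathcal G)\le H(N+1).
$$
2. If $T=2H+1$ is prime and $2$ is a primitive root modulo $T$, then, for fixed $T$,
$$
r_{\mathbb R}(\mathcal G)\ge\tfrac12HN-\mathcal O(\sqrt N).
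$$
3. If $T=2H+1=2^m-1$, then $r_{\mathbb R}(\mathcal G)\le T\lceil N/m\rceil+1$.

*Proof.* Condition (A1) holds in all three cases. We identify $A$ with the real algebra $\mathbb C^H$, so that $y_n=(z_n,z_n^2,\ldots,z_n^H)$ with $z_n=\exp(2\pi\mathrm i\,2^{n-1}/T)$. We have $s(2)=c(2)=H$.

From a spanning family select a complex basis of $\mathbb C^H$. Let it form the columns of $\mathbf F$, and let $B$ be its real span. With $\mathbf Z=\operatorname{diag}(z,\ldots,z^H)$, the real codimension of $BV_n$ is the corank at $z=z_n$ of
$$
\begin{bmatrix}\mathbf F&\mathbf Z\mathbf F\\ \bar{\mathbf F}&\mathbf Z^{-1}\bar{\mathbf F}\end{bmatrix}.
$$
The determinant is a Laurent polynomial with exponents between $-H(H+1)/2$ and $H(H+1)/2$. Its top coefficient is $\pm|\det\mathbf F|^2\ne0$. It thus has at most $H(H+1)$ nonzero roots, counted with multiplicity. The corank at $z=1$ is $H$, so the coranks at all other nonzero points sum to at most $H^2$.

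In case 1 the $z_n$ are distinct and different from one. The bounds follow from Lemma 4 with $\Delta=H^2$ and from Theorem 1.

In case 2 the $z_n$ cycle through the $2H$ nontrivial $T$th roots of unity. Proceed as in Lemma 4, but add the modes in uniformly random order, with one choice of $B$ fixed for each $\Gamma$. Suppose that $k$ modes remain, and let $\eta$ be the largest fraction of them that share a value of $z_n$. Given $\Gamma$, the expected codimension for the next mode is at most $H^2\eta$.

The remaining modes form a uniformly random $k$-subset. Each of the $2H$ fractions has mean $1/(2H)+\mathcal O(1/N)$ and variance at most $1/(4k)$. Hence the mean of $\eta$ is $1/(2H)+\mathcal O(k^{-1/2})$. By (6), the expected gain in dimension is at least $H/2-\mathcal O(k^{-1/2})$. Summing over $k$ proves the claim.

In case 3 we have $x^T=1$ and $2^m\equiv1\pmod T$. Thus $y_n=x^{m_n}$ with $m_n=2^{(n-1)\bmod m}$. Any $m$ consecutive values of $m_n$ sum to $T$. Apply Lemma 1 with $t=x$ and $u_n=1$. $\square$

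Asymptotically, a binary mode costs at least $(T-1)/4$ terms in case 2, but at most $T/\log_2(T+1)$ terms in case 3. For $m\ge3$ the latter number is smaller than $c(2)=H$. Hence (A2) cannot be removed from Theorem 1.

### C. Parameter selection

Consider $M=q^N$ samples of a polynomial of degree $d$. By Theorem 2, for fixed $d$ and $q$ the parameter count of [1] for a shortest exact model is
$$
(1+o(1))\,\frac{(d-\lfloor d/q\rfloor)(q-1)}{\ln^2q}\,\ln^2M .
$$
The count is quadratic in $\ln M$, and the highest order is not always the most compact. Table I lists the leading coefficient. For the degrees shown, every $q\ge6$ gives a value above the minimum of the row.

**TABLE I.** Leading coefficient of the parameter count. The minimum of each row is in bold.

| | $q=2$ | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|---|
| $d=1$ | 2.08 | 1.66 | 1.56 | **1.54** |
| $d=2$ | **2.08** | 3.31 | 3.12 | 3.09 |
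| $d=3$ | 4.16 | **3.31** | 4.68 | 4.63 |
| $d=4$ | **4.16** | 4.97 | 4.68 | 6.18 |
| $d=5$ | 6.24 | 6.63 | 6.24 | **6.18** |

The rank also matters when fewer terms are fitted. Over $\mathbb C$, a signal of order $D$ is a limit of sums of $D$ exponentials. For $D\le P<r_{\mathbb C}(\mathcal G)$, the least-squares fit with $P$ terms therefore has infimum zero but no minimizer. This is the degeneracy studied in [15]. For nondegenerate signals, Theorem 1 locates the upper end of this range up to an additive constant.

## VI. Conclusion

We determined the rank of higher-order segmentations of nondegenerate exponential polynomials, up to a constant that depends only on the order of the signal. A mode of dimension $q$ costs $\sum_j(D_j-\lceil D_j/q\rceil)$ terms, so simultaneous Padé approximation is optimal up to that constant. We gave explicit error terms for polynomials and for binary segmentations of sums of harmonics with irrational period. For binary segmentations of cubics with $N\ge5$, we found the exact complex rank. The exact additive term in general, the effect of aliasing, and the exact growth of the real rank for integer periods are not determined here.
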